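\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\PR}[2]{\Pr\nolimits_{#1}\{#2\}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Ranking by points and the length of a match}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The points collected in a league are a sufficient statistic for the skills only when the match outcomes follow an adjacent categories model. We ask whether a league can enforce this model through the format of its matches, played as independent sets, and how long the matches must then last. Every rational constant-sum points rule can be made sufficient. Among strictly increasing rules, only the uniform one can be made sufficient by matches of bounded length. For every model that requires open-ended play, we find the best exponential rate at which the worst-case probability of a long match can decay. It is determined by the complex zeros of the partition function, and it is attained by drawing the number of sets before the match begins. We also find the optimal rate for a prescribed deadline, which is strictly better, so no format is best for all deadlines. A third formula gives the optimal rate at a prescribed skill difference. The first two rates hold for all outcome probabilities that are analytic in the set-winning probability on $[0,1]$. They are thus exact tail exponents for Bernoulli factories, and give a coin-tossing counterpart of Bernstein's theorem on polynomial approximation.
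\end{abstract}

\section{Introduction}\label{Sec:Intro}

A sport league takes two decisions that shape its table. The \emph{points rule} says what each outcome is worth. The \emph{match format} says when the play stops and which outcome is declared, as in ``best of five sets'' or ``win by two''. \citet{Szczecinski26} showed that the accumulated points are a sufficient statistic for the skills exactly when the rule is constant-sum and the outcomes follow the adjacent categories (AC) model with the score-points as slopes. There, the outcome model is a property of the sport, to be fitted to data. But the model depends on the format, which the league is free to choose. Our question is whether a format can make a given rule exactly sufficient, and at what cost in playing time.

We treat a match as a sequence of independent sets, each won by the host with an unknown probability $p$. Any rational constant-sum rule can then be made sufficient. If the number of sets is capped and different outcomes earn different points, only one rule remains, the uniform rule that awards one point per outcome level. This is the rule that \citet{Szczecinski26} recommends on empirical grounds.

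In all other cases some matches must be very long, and we determine how rare they can be. Take the largest ellipse $|p|+|1-p|<1/\rho$ of the complex plane in which the outcome probabilities are holomorphic. For the AC model, it is the largest one that contains no zero of the partition function. The worst-case probability of playing more than $t$ sets can be made to decay at the exponential rate $\rho^t$, and no faster.

Two variants have different answers. A format designed for one deadline $t$ overruns it with an exponentially smaller probability. Its exponent is explicit, changes form at $\rho=4/5$, and is four times as large in the limit $\rho\to1$. A format designed for one skill difference has a third exponent, again given by the zeros.

Generating prescribed probabilities from a coin of unknown bias is the Bernoulli factory problem \citep{Keane94}. Exponential tails are known to be possible precisely for analytic functions \citep{Nacu05}, but to our knowledge the optimal exponents have not been identified. We therefore prove the results for general analytic or rational models.

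Section~\ref{Sec:Model} defines the formats and states the main result (Theorem~\ref{Th:main}). Section~\ref{Sec:Tuned} treats the two variants, Sec.~\ref{Sec:Numerical} gives examples, and Sec.~\ref{Sec:Conclusions} summarizes. The Appendices contain the proof of Theorem~\ref{Th:main} and the constructions for the variants.

\section{Models and match formats}\label{Sec:Model}

A match has $L\ge2$ outcomes $y=0,\ldots,L-1$, seen from the host's side. The points rule consists of rational score-points $0=\xi_0<\xi_1<\cdots<\xi_{L-1}=1$.\footnote{In the AC model, outcomes with equal score-points have proportional probabilities. They can be merged, and separated afterwards by a lot, so we do not distinguish them.} It is \emph{constant-sum} if $\xi_y+\xi_{L-1-y}=1$ for all $y$, and \emph{uniform} if $\xi_y=y/(L-1)$. The letter $C$ denotes positive constants that may change from line to line and do not depend on the number of sets.

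\subsection{Formats}\label{Sec:formats}

The sets are independent and follow the Bradley--Terry model. If $z$ is the skill difference and $\eta$ the home advantage, the host wins a set with probability $p$ and loses it with probability $q$, where $p/q=\e^{z+\eta}$. We write $q=1-p$ throughout, also for complex $p$.

A \emph{format} decides, before each set, whether to play it or to stop and declare an outcome. It may use the previous results and independent lots, but it does not know $p$. The number of sets played, $T$, must be finite almost surely for every $p\in(0,1)$. The format \emph{realizes} the model $f=(f_0,\ldots,f_{L-1})$ if the outcome $y$ has probability $f_y(p)$ for every $p\in(0,1)$. We measure the frequency of long matches by the \emph{overrun rate}
\begin{align}\label{rate}
 r(p)=\limsup_{t\to\infty}\,\PR{p}{T>t}^{1/t}.
\end{align}

For a given sequence of results, consider the probability, over the lots, that the format stops exactly at its end and declares $y$. Let $\pi_y(a,b)$ be the sum of these probabilities over the sequences with $a$ wins and $b$ losses. Then
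\begin{align}\label{series}
 f_y(p)=\sum_{a,b\ge0}\pi_y(a,b)\,p^aq^b,\qquad 0\le\pi_y(a,b)\le\binom{a+b}{a},
\end{align}
and the terms with $a+b=t$, summed also over $y$, give $\PR{p}{T=t}$.

A polynomial of degree at most $t$ can be written uniquely as $h(p)=\sum_{a=0}^t h[a]\binom ta p^aq^{t-a}$. The numbers $h[a]$ are its \emph{Bernstein coefficients}. We put $\|h\|_t=\max_a|h[a]|$, and write $h\succeq_t0$ if all the coefficients are nonnegative. For complex $p$,
\begin{align}\label{growth}
 |h(p)|\le\|h\|_t\,A(p)^t,\qquad A(p):=|p|+|1-p|.
\end{align}

A format is \emph{capped} at $t$ if $T\le t$. The models it can realize are exactly those with
\begin{align}\label{capped}
 f_y\succeq_t0\quad\text{for all }y,\qquad \sum_yf_y=1.
\end{align}
Indeed, such a match can be prolonged to $t$ sets without changing its outcome, and $f_y[a]$ is then the probability of $y$ given $a$ wins. Conversely, under \eqref{capped} we play $t$ sets and, after $a$ wins, draw $y$ with probability $f_y[a]$.

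\subsection{Outcome models}\label{Sec:models}

We use the following result \citep[Lemma~1]{Szczecinski26}. Suppose that the outcome probabilities are positive differentiable functions of $z$, not all constant, and that higher skill favors higher outcomes. The point count is a sufficient statistic for the skills on every schedule if and only if the rule is constant-sum and the probability of $y$ is proportional to $\e^{\alpha_y+n\xi_yz}$, with arbitrary intercepts $\alpha_y$ and a scale $n>0$.

The scale matters here, because the sets already fix the unit of skill. With $m_y=n\xi_y$ and $\mu_y=\e^{\alpha_y-m_y\eta}$, the AC model reads
\begin{align}\label{AC}
 f_y(p)=\frac{\mu_y\,p^{m_y}q^{n-m_y}}{\Delta(p)},\qquad
 \Delta(p)=\sum_{l=0}^{L-1}\mu_l\,p^{m_l}q^{n-m_l}.
\end{align}

More generally, we call a model \emph{regular} if the $f_y$ are holomorphic in a neighborhood of $[0,1]$, positive on $(0,1)$, and sum to one. For $R>1$, the set $\{A<R\}$ is the interior of an ellipse with foci $0$ and $1$. We define
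\begin{align}\label{rho}
 \rho=\inf\bigl\{1/R:\ \text{every $f_y$ extends holomorphically to }\{A<R\}\bigr\}\in[0,1).
\end{align}

The model \eqref{AC} is regular if and only if all the $m_y$ are integers, as the behavior of $f_y$ at $p=0$ shows. It is then rational. Since $\Delta>0$ on $[0,1]$, its poles are exactly the zeros of $\Delta$. These are the points $w/(1+w)$, where $w\neq-1$ is a zero of the partition function $D(w)=\sum_y\mu_yw^{m_y}$. Hence
\begin{align}\label{rho.AC}
 \rho=\max_{w:\,D(w)=0}\ \frac{|1+w|}{1+|w|}.
\end{align}

\subsection{The zeros determine the overrun rate}\label{Sec:main}

\begin{theorem}[Optimal overrun rate]\label{Th:main}\leavevmode
\begin{enumerate}
\item[(i)] If a format has $\sup_pr(p)\le1/R<1$, its outcome probabilities extend holomorphically to $\{A<R\}$. In particular, every format that realizes a regular model has $\sup_pr(p)\ge\rho$.
\item[(ii)] For every regular model and every $r>\rho$, some format realizes the model with $\PR{p}{T>t}\le Cr^t$ for all $p$ and $t$.
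\item[(iii)] Let a regular model be rational and not polynomial. Among its poles with $A(\zeta)=1/\rho$, let $\zeta$ have the highest order, $\nu$. Some format realizes the model with
\begin{align*}
 \PR{p}{T>t}\le C\,t^{\nu-1}\rho^t\qquad\text{for all $p$ and $t\ge1$},
\end{align*}
and no format realizes it with $\PR{p}{T>t}=o(t^{\nu-1}\rho^t)$ at $p=\rho|\zeta|$.
\end{enumerate}
In the formats of (ii) and (iii), $T$ is drawn by lot before the match begins.
\end{theorem}

\begin{proof}
See Appendix~\ref{App:main}.
\end{proof}

Thus, in the worst case over the skills, the rate cannot be improved by letting the running score decide when to stop. Combining the theorem with the characterization of sufficiency gives a statement about the points rule alone.

\begin{corollary}[Points rules]\label{Cor:rules}
Let the rule be constant-sum, and let $N$ be the least common denominator of its score-points.
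\begin{enumerate}
\item[(i)] Some format with $\sup_pr(p)<1$ makes the point count sufficient.
\item[(ii)] Every format that makes it sufficient has $\displaystyle\sup_pr(p)\ge\cos\frac{(L-1)\pi}{2N}$.
\item[(iii)] Some capped format makes it sufficient if and only if the rule is uniform. The outcome of any such format is distributed as the number of wins in $L-1$ sets.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{Th:main}(ii) to \eqref{AC} with $n=N$ and any weights $\mu_y>0$.

For (ii), we may assume $\sup_pr(p)<1$. The model is then regular by Theorem~\ref{Th:main}(i), so it has the form \eqref{AC} with integer $m_y$, and $n\ge N\ge L-1$. We claim that $D$ has a zero with $|\arg w|\le(L-1)\pi/n$; the argument is a standard one for polynomials with few terms \citep{Khovanskii91}. Otherwise, $D$ has no zero in a sector $|\arg w|\le\vartheta$ with $(L-1)\pi/n<\vartheta<\pi$. As $x$ goes from $0$ to $\infty$, the continuous argument of $D(x\e^{\ii\vartheta})$ then goes from $0$ to $n\vartheta$, passing through $\pi,2\pi,\ldots,(L-1)\pi$. So the nonzero polynomial $\sum_{y\ge1}\mu_y\sin(m_y\vartheta)x^{m_y}$ has at least $L-1$ positive zeros. It has at most $L-1$ terms, which contradicts Descartes' rule of signs. Now (ii) follows from \eqref{rho.AC} and $|1+w|\ge(1+|w|)\cos(\tfrac12\arg w)$.

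For (iii), a capped format has polynomial $f_y$, so $\Delta$ has no zeros and is constant. Then $D(w)$ is proportional to $(1+w)^n$, which forces $n=L-1$, $m_y=y$ and $\mu_y\propto\binom ny$. Conversely, counting the wins in $L-1$ sets realizes this model.
\end{proof}

In the model of (iii), the expected score-point is $p$, the logistic function of $z+\eta$ used by the Elo rating \citep[see][]{Szczecinski26b}.

\subsection{Relation to earlier work}\label{Sec:related}

Formats are binomial sampling plans, and \eqref{series} is the path-counting expansion of \citet{Girshick46}. \citet{Miles84} compares scoring systems as sequential tests of which player is stronger. We prescribe instead the whole outcome distribution, at every skill difference.

\citet{Keane94} characterize the functions that can be realized at all. \citet{Nacu05} show that real analyticity on a closed subinterval of $(0,1)$ gives exponential tails there, and that exponential tails on an open set imply analyticity. Their proof of the converse continues the series \eqref{series} to complex $p$, and our lower bounds in Theorems~\ref{Th:main} and~\ref{Th:pair} are quantitative forms of that idea. The new part of these two theorems is that the bounds can be reached. \citet{Holtz11} relate polynomial tails to H\"older smoothness.

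Rational functions are treated by \citet{Mossel05} and \citet{Morina22}. The ``univariate fine and connected ladders'' of the latter are the models \eqref{AC} with $m_y=y$. They sample these by coupling from the past, and obtain exponential upper bounds on the running time of that algorithm. Formula \eqref{rho.AC} gives the best worst-case rate over all algorithms. Our constructions use the familiar device of drawing one term of a series by lot \citep[e.g.,][]{Wastlund99,Mendo19}.

The ellipses in \eqref{rho} are those of Bernstein's theorem. If $\cosh g=1/\rho$, the best uniform approximation of $f$ by polynomials of degree $t$ converges at the rate $\e^{-gt}$ \citep[Ch.~8]{Trefethen13}. Theorem~\ref{Th:main} says that for exact simulation with a coin, $\e^{g}$ must be replaced by $\cosh g$.

\section{Tuning the format}\label{Sec:Tuned}

Theorem~\ref{Th:main} judges a single format at all durations and all skill differences. We now fix each of the two in turn.

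\subsection{A prescribed deadline}\label{Sec:deadline}

A league that wants its matches to end within $t$ sets has two options. It may keep the model exact and accept an occasional overrun, or cap the match and accept an error in the model. The best it can achieve is, respectively,
\begin{align*}
 \varepsilon_t=\inf_{\text{formats realizing }f}\ \sup_p\PR{p}{T>t},\qquad
 \varepsilon^{\rm cap}_t=\inf_{F}\ \max_y\sup_p|F_y(p)-f_y(p)|,
\end{align*}
where $F$ ranges over the models \eqref{capped}. Interrupting an exact format after $t$ sets shows that $\varepsilon_t^{\rm cap}\le\varepsilon_t$.

For $0<\rho<1$, define $g>0$ and $\sigma\in(0,1]$ by
\begin{align}\label{sigma}
 \cosh g=\frac1\rho,\qquad \sigma=\inf_{\tau>g}\frac{\log\cosh\tau}{\tau-g}.
\end{align}
Equivalently, $\sigma$ is the largest $x\in(0,1]$ with $I(x)\le xg$, where
\begin{align}\label{I}
 I(x)=\sup_{\tau\ge0}\,(x\tau-\log\cosh\tau)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).
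\end{align}
The ratio $I(x)/x$ increases strictly from $0$ to $\log2$. Hence $\sigma=1$ when $g\ge\log2$, that is, when $\rho\le4/5$. Otherwise $\sigma$ is the root of $I(\sigma)=\sigma g$ in $(0,1)$.

\begin{theorem}[Optimal rate for a deadline]\label{Th:deadline}
For a regular model with $\rho>0$,
\begin{align}\label{deadline}
 \limsup_{t\to\infty}\,\varepsilon_t^{1/t}=\limsup_{t\to\infty}\,(\varepsilon_t^{\rm cap})^{1/t}=\e^{-\sigma g}.
\end{align}
For a rational model, and in particular for the AC model, both are limits.
\end{theorem}

\begin{proof}
Appendix~\ref{App:deadline} shows that $\limsup\varepsilon_t^{1/t}\le\e^{-\sigma g}$. Here we bound $\varepsilon^{\rm cap}_t$ from below.

Put $p=\cosh^2(\omega/2)$, so that $A(p)=\cosh(\operatorname{Re}\omega)$. For a polynomial $h$ of degree at most $t$, let $M_h(\tau)$ be the maximum of $|h|$ on $\{A=\cosh\tau\}$. Thus $M_h(0)$ is its maximum on $[0,1]$. Hadamard's three-lines theorem in $\omega$, together with \eqref{growth}, gives
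\begin{align}\label{three.lines}
 M_h(x)\le M_h(0)^{1-x/\tau}\,\bigl(\|h\|_t\cosh^t\tau\bigr)^{x/\tau},\qquad0<x<\tau.
\end{align}

Suppose that $\varepsilon_t^{\rm cap}<\e^{-Et}$ for all large $t$, with $E>\sigma g$, and let $F^{(t)}$ be models capped at $t$ with this accuracy. By \eqref{sigma}, there is $\tau>g$ such that $E(\tau-x)>x\log\cosh\tau$ at $x=g$, and hence at some $x\in(g,\tau)$. The polynomials $h=F_y^{(t)}-F_y^{(t-1)}$ have $\|h\|_t\le1$ and $M_h(0)\le C\e^{-Et}$. By \eqref{three.lines}, $M_h(x)$ decays geometrically in $t$. So $F_y^{(t)}$ converges uniformly on $\{A\le\cosh x\}$, and the limit extends $f_y$ beyond $\{A<1/\rho\}$. This holds for every $y$, which contradicts \eqref{rho} and proves \eqref{deadline}.

If the model is rational, choose $f_y=U/V$, in lowest terms, with a pole $\zeta$ such that $A(\zeta)=\cosh g$. Let $F$ be capped at $t$ with error $\varepsilon$, and put $h=VF_y-U$. With $d=\max(\deg U,\deg V)$, we have $\|h\|_{t+d}\le C$ and $M_h(0)\le C\varepsilon$, while $M_h(g)\ge|U(\zeta)|>0$. For any fixed $\tau>g$, \eqref{three.lines} at $x=g$ yields
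\begin{align*}
 \log\varepsilon\ge-t\,g\,\frac{\log\cosh\tau}{\tau-g}-C.
\end{align*}
Hence $\liminf(\varepsilon_t^{\rm cap})^{1/t}\ge\e^{-\sigma g}$.
\end{proof}

For $\rho\le4/5$, capped matches therefore approximate the model at the same exponential rate as unrestricted polynomials. For $\rho>4/5$ they do not.

\begin{corollary}[No format is best for all deadlines]\label{Cor:gap}
For a regular model with $\rho>0$ we have $\e^{-\sigma g}<\rho$. For every format that realizes the model, $\sup_p\PR{p}{T>t}/\varepsilon_t$ grows exponentially along a sequence of deadlines $t$. The ratio of the exponents, $\sigma g/\log(1/\rho)$, tends to $4$ as $\rho\to1$.
\end{corollary}

\begin{proof}
By convexity, $\log\cosh\tau\ge(\tau-g)\tanh g$, so $\sigma g\ge g\tanh g>\log\cosh g$. The second statement now follows from Theorems~\ref{Th:main}(i) and~\ref{Th:deadline}. As $g\to0$, the relation $I(x)\sim x^2/2$ gives $\sigma\sim2g$, whereas $\log\cosh g\sim g^2/2$.
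\end{proof}

\subsection{A prescribed skill difference}\label{Sec:pair}

The format must still realize the model at every $p$, but we now measure its length at a single value $p_0\in(0,1)$, with $q_0=1-p_0$. For a pole $\zeta$ and $x\in[0,1]$, define, with $0^0=1$,
\begin{align*}
 \Phi_\zeta(x)=\frac{|\zeta|^x\,|1-\zeta|^{1-x}}{x^x(1-x)^{1-x}},\qquad
 \Psi_\zeta(x)=\frac{p_0^x\,q_0^{1-x}}{|\zeta|^x\,|1-\zeta|^{1-x}}.
\end{align*}
The function $\log\Phi_\zeta$ is concave, with maximum $\log A(\zeta)>0$. So $\{\Phi_\zeta\ge1\}$ is a closed interval of positive length, and $\Phi_\zeta>1$ in its interior.

\begin{theorem}[Optimal rate at one skill difference]\label{Th:pair}
Let a regular model be rational and not polynomial. The infimum of $r(p_0)$ over the formats that realize it is
\begin{align}\label{pair}
 \max_{\zeta\ \text{pole}}\ \ \min_{x:\,\Phi_\zeta(x)\ge1}\Psi_\zeta(x).
\end{align}
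\end{theorem}

\begin{proof}
Appendix~\ref{App:pair} gives formats that approach \eqref{pair}. For the lower bound, suppose that $r(p_0)<r<\min\{\Psi_\zeta(x):\Phi_\zeta(x)\ge1\}$ for some pole $\zeta$. With $t=a+b\ge1$ and $x=a/t$, we have $\pi_y(a,b)p_0^aq_0^b\le Cr^t$, and \eqref{series} gives $\pi_y(a,b)x^a(1-x)^b\le1$. Therefore
\begin{align*}
 \pi_y(a,b)\,|\zeta|^a|1-\zeta|^b\le C\,\min\bigl\{\Phi_\zeta(x),\,r/\Psi_\zeta(x)\bigr\}^t.
\end{align*}
The minimum is continuous in $x$ and smaller than one on $[0,1]$, so it is bounded away from one. For some $\lambda>1$, the series \eqref{series} then converges uniformly on $\{|p|<\lambda|\zeta|,\ |q|<\lambda|1-\zeta|\}$. This convex open set contains $\zeta$ and the point $|\zeta|/A(\zeta)\in(0,1)$. By the identity theorem, no $f_y$ has a pole at $\zeta$, which is a contradiction.
\end{proof}

In the construction, each pole is handled by long matches in which the host wins a fraction $x$ of the sets. The league may choose $x$ inside $\{\Phi_\zeta\ge1\}$, and it chooses the value that makes such matches rarest at $p_0$.

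\section{Numerical examples}\label{Sec:Numerical}

Table~\ref{tab:rates} evaluates \eqref{rho.AC} and \eqref{sigma} for several rules. The weights $\mu_y$ are proportional to the outcome probabilities at $p=\tfrac12$. They are chosen for illustration and are not fitted.

\begin{table}[ht]
\centering
\caption{Optimal decay factors per set: $\rho$ for a single format (Theorem~\ref{Th:main}), $\e^{-\sigma g}$ for a prescribed deadline (Theorem~\ref{Th:deadline}), and $\e^{-g}$ for approximation by unrestricted polynomials.}
\label{tab:rates}
\smallskip
{\footnotesize
\begin{tabular}{lllccc}
\hline
Outcomes & $m_y$ & $\mu_y$ & $\rho$ & $\e^{-\sigma g}$ & $\e^{-g}$\\
\hline
win by two & $0,2$ & $1,1$ & $0.707$ & $0.414$ & $0.414$\\
win by three & $0,3$ & $1,1$ & $0.866$ & $0.610$ & $0.577$\\
$50\%$ of draws & $0,1,2$ & $1,2,1$ & $0$ & $0$ & $0$\\
$25\%$ of draws & $0,1,2$ & $3,2,3$ & $0.577$ & $0.318$ & $0.318$\\
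$25\%$ of narrow results & $0,1,2,3$ & $3,1,1,3$ & $0.816$ & $0.523$ & $0.518$\\
$25\%$ of narrow results & $0,2,3,5$ & $3,1,1,3$ & $0.930$ & $0.763$ & $0.679$\\
best-of-five frequencies & $0,1,\ldots,5$ & $2,3,3,3,3,2$ & $0.834$ & $0.550$ & $0.537$\\
\hline
\end{tabular}}
\end{table}

\begin{itemize}
\item Playing until one side leads by $n\ge2$ sets realizes \eqref{AC} with $D(w)=1+w^n$, so $\rho=\cos(\pi/2n)$. The classical gambler's-ruin rate is $r(p)=2\sqrt{pq}\cos(\pi/2n)$. This familiar format is thus optimal in the worst case.

\item It is not optimal at every skill difference. For $n=2$, the poles are $(1\pm\ii)/2$ and $\{\Phi_\zeta\ge1\}\approx[0.110,0.890]$. At $p_0=\tfrac34$, \eqref{pair} equals $0.399$, while winning by two has $r(p_0)=0.612$.

\item For $m_y=0,1,2$ and symmetric weights, let $d$ be the draw probability at $p=\tfrac12$. Then $\rho^2=(1-2d)/(2-2d)$ if $d\le\tfrac12$, and $\rho^2=2d-1$ if $d\ge\tfrac12$. So even the uniform rule needs open-ended matches if the league also prescribes a draw probability other than $\tfrac12$.

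\item The rule $0,2,3,5$ has $\xi_1=0.4$, close to the slopes $0.38$ and $0.39$ that \citet{Szczecinski26} estimates in ice hockey. With the weights of the table, using it instead of the uniform rule raises $\rho$ from $0.816$ to $0.930$. Asymptotically, this multiplies by $2.8$ the number of sets needed to reach a given overrun probability.
\end{itemize}

\section{Conclusions}\label{Sec:Conclusions}

We treated the model behind a points rule as something a league can produce through its match format, and we found the cost of producing it exactly.

\begin{itemize}
\item Every rational constant-sum rule can be made sufficient. Among strictly increasing rules, a capped match can do this only for the uniform one (Corollary~\ref{Cor:rules}).

\item The best worst-case overrun rate of a regular model is fixed by its largest ellipse of holomorphy, and for the AC model by the zeros of the partition function (Theorem~\ref{Th:main}).

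\item A prescribed deadline and a prescribed skill difference have their own optimal rates (Theorems~\ref{Th:deadline} and~\ref{Th:pair}), and no single format is best for all deadlines (Corollary~\ref{Cor:gap}).
\end{itemize}

The results concern the tail of the match length. We have not optimized the constants or the mean length. The optimal formats use lots, and we have not required that winning a set should always help a player. The lower bounds remain valid under such restrictions, but need not be attained. Finally, the sets are assumed independent, with a probability $p$ that does not respond to the format.

\appendix

\section{Proof of Theorem~\ref{Th:main}}\label{App:main}

\subsection{Lower bounds}

For $X,Y>0$ and $p'=X/(X+Y)$, grouping the terms by $t=a+b$ gives
\begin{align}\label{majorant}
 \sum_y\sum_{a,b}\pi_y(a,b)X^aY^b=\sum_t\PR{p'}{T=t}\,(X+Y)^t.
\end{align}
If $A(p)<R$, choose $X>|p|$ and $Y>|q|$ with $X+Y<R$. Since $r(p')\le1/R$, the sum \eqref{majorant} is finite, and \eqref{series} converges uniformly near $p$. This proves (i).

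For the last claim of (iii), put $p'=\rho|\zeta|$, so that $1-p'=\rho|1-\zeta|$. Suppose that $\PR{p'}{T>t}=o(t^{\nu-1}\rho^t)$. With $X=\lambda|\zeta|$ and $Y=\lambda|1-\zeta|$, the sum \eqref{majorant} is finite for $\lambda<1$, and it is $o((1-\lambda)^{-\nu})$ as $\lambda\uparrow1$. So \eqref{series} is holomorphic on the convex set $\{|p|<|\zeta|,\ |q|<|1-\zeta|\}$. This set contains $p'$, hence the series equals $f_y$ on all of it.

At $p=(1-\epsilon)\zeta+\epsilon p'$ we have $|p|\le\lambda|\zeta|$ and $|q|\le\lambda|1-\zeta|$, with $\lambda=1-(1-\rho)\epsilon$. Therefore $f_y(p)=o(\epsilon^{-\nu})$ as $\epsilon\downarrow0$, for every $y$. This contradicts the order of the pole.

\subsection{From a signed expansion to a format}\label{App:mixing}

We use two standard facts about Bernstein coefficients. First, the coefficients of a product are weighted averages of products of the coefficients of the factors. Hence $\|hh'\|_{t+t'}\le\|h\|_t\|h'\|_{t'}$, and $h\succeq_t0$, $h'\succeq_{t'}0$ imply $hh'\succeq_{t+t'}0$. The case $h'=1$ allows us to raise the degree. Second, a polynomial that is positive on $[0,1]$ satisfies $h\succeq_t0$ for all large $t$ \citep{Polya28}.

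Let $f$ be regular. The $f_y$ may vanish at $0$ and $1$, so we first separate these zeros. Let $v_y$ be the monomial in $p$ and $q$ for which $f_y/v_y$ is analytic and positive on $[0,1]$. Choose $\ell\ge1$ such that every $v_y$ divides $u=(pq)^\ell$. Let $H_y$ be the polynomial of degree less than $2\ell$ whose derivatives of orders $0,\ldots,\ell-1$ at $0$ and $1$ are those of $f_y$. Interpolation is linear, so
\begin{align}\label{split}
 f_y=H_y+u\,\varphi_y,\qquad\sum_yH_y=1,\qquad\sum_y\varphi_y=0.
\end{align}
Each $\varphi_y$ is real on $[0,1]$ and holomorphic wherever $f_y$ is. If $f_y$ is rational, so is $\varphi_y$, with the same poles and orders. Fix $\kappa>0$ such that $(f_y-2\kappa u)/v_y>0$ on $[0,1]$ for all $y$.

\begin{lemma}[Baseline]\label{Lem:baseline}
Let $\psi_y$ be real polynomials with $\sum_y\psi_y=0$ and $|\varphi_y-\psi_y|\le\kappa$ on $[0,1]$. Put $B_y=H_y+u\psi_y$. Then $\sum_yB_y=1$, $v_y$ divides $B_y$, and $B_y-\kappa u\succeq_{t_0}0$ for all $y$ and some $t_0\ge2\ell$.
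\end{lemma}

\begin{proof}
The sum is one by \eqref{split}. The polynomial $B_y-\kappa u=f_y-u(\varphi_y-\psi_y+\kappa)$ is divisible by $v_y$, and on $[0,1]$ the quotient is at least $(f_y-2\kappa u)/v_y>0$. Apply P\'olya's theorem to the quotient and multiply by $v_y$.
\end{proof}

Such $\psi_y$ exist: approximate $\varphi_1,\ldots,\varphi_{L-1}$ within $\kappa/L$ and let $\psi_0$ be minus the sum of the approximants.

In the next lemma, a \emph{test} is a capped format with two outcomes, success and failure. The trivial test plays no sets and always succeeds.

\begin{lemma}[Mixing]\label{Lem:mixing}
Suppose that, on $[0,1]$,
\begin{align}\label{expansion}
 \varphi_y=\chi_y+\sum_{j\ge0}\beta_j\,e_{j,y},\qquad y=1,\ldots,L-1.
\end{align}
Here $\chi_y$ and $e_{j,y}$ are complex polynomials, $\beta_j(p)$ is the success probability of a test, and $\|e_{j,y}\|_{k_j}\le W_j$ with $W_j>0$ and $\sum_jW_j<\infty$. Then there are $J$, $t_0$ and a format realizing $f$ that works as follows. With probability $LW_j/\kappa$, for each $j>J$, it runs the $j$-th test and then plays $t_0+k_j$ more sets. With the remaining probability it plays a fixed number of sets.
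\end{lemma}

\begin{proof}
Replace the polynomials by their real parts. Define $\chi_0$ and $e_{j,0}$ as minus the sums over $y\ge1$, so that \eqref{expansion} also holds for $y=0$. Put $\lambda_j=LW_j/\kappa$ and $h_{j,y}=e_{j,y}/\lambda_j$. Then $\sum_yh_{j,y}=0$ and $\|h_{j,y}\|_{k_j}\le\kappa$. With $B$ and $t_0$ from Lemma~\ref{Lem:baseline},
\begin{align*}
 B_y+uh_{j,y}=(B_y-\kappa u)+u(\kappa+h_{j,y})\succeq_{t_0+k_j}0,
\end{align*}
and likewise $B_y\succeq_{t_0+k_j}0$. By \eqref{capped}, both $B+uh_j$ and $B$ can be realized with $t_0+k_j$ sets. The $j$-th branch of the format runs the $j$-th test, then realizes the former model after a success and the latter after a failure. Its outcome probabilities are $B_y+u\beta_jh_{j,y}$.

Let $\Lambda=\sum_{j>J}\lambda_j$. What remains to be realized is
\begin{align*}
 F_y=f_y-\sum_{j>J}\lambda_j(B_y+u\beta_jh_{j,y})
    =H_y+u\Bigl(\chi_y+\sum_{j\le J}\beta_je_{j,y}\Bigr)-\Lambda B_y.
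\end{align*}
The second expression shows that $F_y$ is a polynomial. The first shows that $\sum_yF_y=1-\Lambda$ and that $|F_y-f_y|\le C\Lambda v_y$ on $[0,1]$, with $C$ independent of $J$. For large $J$, therefore, $\Lambda<1$ and $F_y/v_y$ is a polynomial positive on $[0,1]$. By P\'olya's theorem and \eqref{capped}, $F/(1-\Lambda)$ is realized with a fixed number of sets. We use that format with probability $1-\Lambda$.
\end{proof}

\subsection{Upper bounds}

For $\zeta\notin[0,1]$, define the numbers of modulus one $c_1=|\zeta|/\zeta$ and $c_0=|1-\zeta|/(1-\zeta)$. Since $c_1\zeta+c_0(1-\zeta)=A(\zeta)$, we have
\begin{align*}
 A(\zeta)-(c_1p+c_0q)=(c_1-c_0)(\zeta-p).
\end{align*}
For $p\in[0,1]$ we have $|c_1p+c_0q|\le1<A(\zeta)$. Hence, for $m\ge1$,
\begin{align}\label{kernel}
 \frac1{(\zeta-p)^m}=(c_1-c_0)^m\sum_{k\ge0}\binom{k+m-1}{m-1}\frac{(c_1p+c_0q)^k}{A(\zeta)^{k+m}}.
\end{align}
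The Bernstein coefficients of $(c_1p+c_0q)^k$ are $c_1^ac_0^{k-a}$, so its norm $\|\cdot\|_k$ is exactly one.

For (ii), we may assume $\rho<r<1$. Insert \eqref{kernel}, with $m=1$, into Cauchy's formula for $\varphi_y$ on the ellipse $A(\zeta)=1/r$, and integrate term by term. This gives $\varphi_y=\sum_ke_{k,y}$ on $[0,1]$, with $\|e_{k,y}\|_k\le Cr^k$. Apply Lemma~\ref{Lem:mixing} with trivial tests. The initial lot then determines $T$, and for large $t$ we have $\PR{p}{T>t}\le C\sum_{k>t-t_0}r^k\le Cr^t$.

For (iii), write $\varphi_y$ as a polynomial plus partial fractions, and apply \eqref{kernel} to each fraction. Now $\|e_{k,y}\|_k\le C(k+1)^{\nu-1}\rho^k$, because the poles with $A(\zeta)>1/\rho$ contribute exponentially less. Lemma~\ref{Lem:mixing} with trivial tests gives the stated bound.\qed

\section{Constructions for Theorems~\ref{Th:deadline} and~\ref{Th:pair}}

We keep the notation of Appendix~\ref{App:mixing}.

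\subsection{A prescribed deadline}\label{App:deadline}

We need a converse to \eqref{growth}. For Chebyshev polynomials, bounds on the Bernstein coefficients of a similar kind appear in \citet{Vinayak19}.

\begin{lemma}\label{Lem:norm}
For $0<\theta<1$ there is $C_\theta$ such that, for all $t\ge1$ and every polynomial $h$ of degree at most $t$,
\begin{align*}
 \|h\|_t\le C_\theta\,\sup_{p\in\mathbb C}|h(p)|\,A(p)^{-\theta t}.
\end{align*}
\end{lemma}

\begin{proof}
Fix $a\in\{0,\ldots,t\}$. Put $x=a/t$, $V=tx(1-x)$ and $Z=x\e^{\ii\vartheta}+1-x$. The $a$-th Fourier coefficient of $\vartheta\mapsto Z^th(x\e^{\ii\vartheta}/Z)$ is $h[a]\,P_a$, where $P_a=\binom tax^a(1-x)^{t-a}$. Also $A(x\e^{\ii\vartheta}/Z)=1/|Z|$ when $Z\neq0$. Denoting the supremum in the lemma by $S$, we obtain
\begin{align*}
 |h[a]|\,P_a\le\frac S{2\pi}\int_{-\pi}^\pi|Z|^{(1-\theta)t}\,d\vartheta\le\frac{C_\theta S}{1+\sqrt V}.
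\end{align*}
The last step uses $|Z|^2=1-4x(1-x)\sin^2(\vartheta/2)\le\exp(-4x(1-x)\vartheta^2/\pi^2)$.

The number $P_a$ is the largest probability of the binomial law with mean $a$ and variance $V$. By Chebyshev's inequality, that law puts mass at least $\tfrac34$ on at most $4\sqrt V+1$ integers. Hence $P_a\ge3/(16\sqrt V+4)$, and the lemma follows.
\end{proof}

Let $\Ch_k$ be the Chebyshev polynomials of $[0,1]$, defined by $\Ch_k(\cosh^2(\omega/2))=\cosh k\omega$. They satisfy $|\Ch_k|\le\e^{k\tau}$ on $\{A=\cosh\tau\}$. Fix $\theta\in(0,1)$ and $\sigma_1\in(0,\sigma)$. Put $K=\lfloor\theta\sigma_1t\rfloor$ and $g_1=I(\sigma_1)/\sigma_1$, so that $g_1<I(\sigma)/\sigma\le g$. By Lemma~\ref{Lem:norm}, \eqref{I} and the monotonicity of $I(x)/x$,
\begin{align}\label{cheb.norm}
 \|\Ch_k\|_t\le C_\theta\exp\bigl(\theta t\,I(k/\theta t)\bigr)\le C_\theta\,\e^{kg_1},\qquad k\le K.
\end{align}

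Fix $g_2\in(g_1,g)$. Since $\varphi_y$ is holomorphic in $\{A<\cosh g\}$, it has an expansion $\varphi_y=\sum_k\gamma_{k,y}\Ch_k$ with $|\gamma_{k,y}|\le C\e^{-kg_2}$ \citep[Theorem~8.1]{Trefethen13}. The coefficients are real and sum to zero over $y$. Write $\varphi_y^{k}$ for the partial sum up to degree $k$. On $[0,1]$,
\begin{align*}
 |\varphi_y-\varphi_y^K|\le\delta:=C\e^{-Kg_2}.
\end{align*}
By \eqref{cheb.norm}, $\|\gamma_{k,y}\Ch_k\|_t\le C\e^{-k(g_2-g_1)}$ for $k\le K$. We can therefore fix $k_0$, independent of $t$, such that $|\varphi_y-\varphi_y^{k_0}|\le\kappa$ on $[0,1]$ and $\|\varphi_y^K-\varphi_y^{k_0}\|_t\le\kappa/2$ whenever $K\ge k_0$.

Apply Lemma~\ref{Lem:baseline} with $\psi_y=\varphi_y^{k_0}$. For large $t$ we have $2\delta\le\kappa/2$, and so
\begin{align*}
 F_y:=H_y+u(\varphi_y^K-2\delta)=(B_y-\kappa u)+u\bigl(\kappa-2\delta+\varphi_y^K-\varphi_y^{k_0}\bigr)\succeq_{t+t_0}0.
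\end{align*}
Moreover $1-\sum_yF_y=2L\delta u\succeq_{t+t_0}0$. By \eqref{capped}, with $L+1$ outcomes, we can play $t+t_0$ sets and then declare $y$ with probability $F_y$, or order extra play with probability $2L\delta u$.

In the extra play we realize, by Theorem~\ref{Th:main}(ii), the regular model
\begin{align*}
 \tilde f_y=\frac{\varphi_y-\varphi_y^K+2\delta}{2L\delta}\ge\frac1{2L}.
\end{align*}
The outcome $y$ has the total probability $F_y+2L\delta u\tilde f_y=f_y$, so the format is exact. Hence $\varepsilon_{t+t_0}\le2L\delta\le C\e^{-\theta\sigma_1g_2t}$. Letting $g_2\uparrow g$, then $\theta\uparrow1$ and $\sigma_1\uparrow\sigma$, gives $\limsup\varepsilon_t^{1/t}\le\e^{-\sigma g}$.\qed

\subsection{A prescribed skill difference}\label{App:pair}

Let $r$ exceed \eqref{pair}. For each pole $\zeta$, choose a rational $x\in(0,1)$ with $\Phi_\zeta(x)>1$ and $\Psi_\zeta(x)<r$. Write $x=a/(a+b)$, and let
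\begin{align*}
 \beta(p)=\binom{a+b}ap^aq^b
\end{align*}
be the probability that a block of $a+b$ sets contains exactly $a$ wins. Since $|\beta(\zeta)|\ge\Phi_\zeta(x)^{a+b}/(a+b+1)$, we may multiply $a$ and $b$ by a common integer so that $|\beta(\zeta)|>1$.

The function $Q(p)=(1-\beta(p)/\beta(\zeta))/(\zeta-p)$ is a polynomial. For $p\in[0,1]$ and $m\ge1$,
\begin{align*}
 \frac1{(\zeta-p)^m}=Q(p)^m\sum_{k\ge0}\binom{k+m-1}{m-1}\frac{\beta(p)^k}{\beta(\zeta)^k}.
\end{align*}
Applying this to the partial fractions of $\varphi_y$ gives an expansion \eqref{expansion} indexed by the pairs $j=(\zeta,k)$. The degrees $k_j$ are bounded, and $W_j=C(k+1)^{\nu_\zeta-1}|\beta(\zeta)|^{-k}$, where $\nu_\zeta$ is the order of the pole. The test for $\beta_j=\beta^k$ plays blocks of $a+b$ sets. It fails as soon as a block does not contain exactly $a$ wins, and it succeeds once $k$ blocks do.

Consider the format of Lemma~\ref{Lem:mixing}. Apart from its test, it plays a bounded number of sets. A test attached to $\zeta$ lasts more than $i$ blocks only if $k>i$ and each of the first $i$ blocks contains $a$ wins. At $p_0$, this has probability at most
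\begin{align*}
 C\,\beta(p_0)^i\sum_{k>i}(k+1)^{\nu_\zeta-1}|\beta(\zeta)|^{-k}\le C\,(i+1)^{\nu_\zeta-1}\,\Psi_\zeta(x)^{(a+b)i}.
\end{align*}
Summing over the finitely many poles gives $r(p_0)\le r$.\qed

\end{document}
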